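# On the Hannan–Quinn Criterion for Classification: A Short Proof of Strong Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification model $g$ with $k(g)$ parameters is selected from a finite set by minimizing the empirical entropy plus $(k(g)/2)d(n)$. Suzuki showed that $d(n)=2\xi\log\log n$, $\xi>1$, makes this selection strongly consistent. We give a short proof whose only probabilistic tool is the maximal inequality for nonnegative supermartingales. It uses no law of the iterated logarithm, no $\chi^2$ approximation, and no diagonalization. We assume that the smallest correct model is unique and that the relevant sets of attributes occur with positive lower frequency. The attributes may depend on the past, and class probabilities may be zero. Separately, for convergent frequencies, we use the law of the iterated logarithm to confirm that the constant $2$ cannot be lowered in general.

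Keywords: model selection, strong consistency, Hannan–Quinn criterion, two-part code, Ville's inequality.

## 1 Introduction

Let $z^n=z_1\cdots z_n$ be examples $z_t=(x_t,y_t)$, with attributes $x_t$ in a measurable space $X$ and classes $y_t$ in a finite set $Y$, $|Y|\ge2$.

**Assumption 1** *Given $z^{t-1}$ and $x_t$, the class $y_t$ has distribution $P(\cdot|x_t)$.*

A model $g$ is a finite measurable partition $S(g)$ of $X$, whose members are called states. We call $g$ *correct* if, on each state $s$, the distribution $P(\cdot|x)$ has a constant value $p_s$.

**Assumption 2** *The candidates form a finite set $G$. It contains a correct model $g^*$, the true model, and every other correct model in $G$ has more states than $g^*$.*

For $s\subset X$, let $c_n[s]$ count the times $t\le n$ with $x_t\in s$, and let $c_n[y,s]$ count those among them with $y_t=y$. The selected model minimizes

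$$L(g,z^n)=H(g,z^n)+\frac{k(g)}2d(n),\tag{1}$$

where $k(g)=(|Y|-1)|S(g)|$ and, with natural logarithms,

$$H(g,z^n)=\sum_{s\in S(g)}\sum_{y\in Y}c_n[y,s]\log\frac{c_n[s]}{c_n[y,s]}.\tag{2}$$

The selection is *strongly consistent* if, almost surely, it yields $g^*$ for all large $n$. We call a set $s$ *frequent* if $\liminf_n c_n[s]/n>0$ a.s.

**Assumption 3**

(a) *Every state of every correct model in $G$ is frequent.*

(b) *Every incorrect model in $G$ has a state whose intersections with two states of $g^*$, carrying different class distributions, are both frequent.*

An incorrect model always has a state that meets two such states of $g^*$, so (b) only asks that the data expose the defect.

Assumption 3 is automatic in the usual settings. For stationary ergodic attributes, in particular independent and identically distributed ones, it follows from the ergodic theorem once the null cells of the common refinement of $G$ are removed from $X$. For Markov order identification, let $x_t=y_{t-T}\cdots y_{t-1}$ and let $G$ consist of the orders $0,\dots,T$. All three assumptions then hold for a source of order at most $T$ whose chain on $Y^T$ is irreducible.

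Hannan and Quinn [4] proved strong consistency of $d(n)=2\xi\log\log n$, $\xi>1$, for autoregression. Suzuki [11, Theorem 3] obtained the counterpart for classification (see also [12]), which is the theorem we reprove. Our assumptions spell out what his argument uses. His *unseparated* models are the refinements of $g^*$, and his *separated* models are excluded through a positive limiting gap in entropy. He formally requires only that each state occur infinitely often, but works with positive stationary frequencies. Example 1 below shows that some frequency condition is indispensable.

The established method, found in [4], Nishii [6], Finesso [2], and [11], localizes the estimates by a law of large numbers, expands the likelihood to second order, and applies a law of the iterated logarithm (LIL). Reaching the constant $2$ further requires a diagonalization of the quadratic form, as in [11], or a multivariate LIL.

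Van Handel [13] and Gassiat and van Handel [3] treat growing families of models by empirical process methods. The latter paper observes that, for regular models and independent identically distributed data, the log-likelihood ratio divided by $\log\log n$ has upper limit one in every dimension [3, Remark 2.8]. Thus the constant in our bound is known, and our contribution is its proof.

We prove the bound directly (Section 2), by rounding the maximum likelihood estimate to a grid centered at the true parameter. This one calculation replaces all the steps of the established method, including the LIL itself, and it excludes both kinds of selection error (Section 3). Section 4 adds the converse, on which the consistency proof does not depend.

The ingredients have precedents.

- Mixing likelihood ratios to obtain iterated logarithm bounds goes back to Ville [14] and Robbins [8].
- For coin tossing, coding proofs of the LIL appear in Vovk [15] and in Shen, Uspensky, and Vereshchagin [9, Chapter 8].
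- Coding parameters to precision $n^{-1/2}$ is the two-part code of Rissanen [7] and Barron and Cover [1]. Square roots of probabilities are rounded in the bracketing argument of [13].
- Kaufmann and Koolen [5] use mixtures to bound sums of divergences under adaptive sampling, with one iterated logarithm for each summand. We let all states share one precision, so that the iterated logarithm is paid only once.

## 2 The Likelihood Ratio

For nonnegative vectors $a,b$ indexed by $Y$, let

$$D(a\|b)=\sum_{y\in Y}\Big\{a(y)\log\frac{a(y)}{b(y)}-a(y)+b(y)\Big\},$$

with the usual conventions at zero. For probability vectors this is the Kullback–Leibler divergence. With coordinatewise square roots and the Euclidean norm,

$$D(a\|b)\ge\|\sqrt a-\sqrt b\|^2,\tag{3}$$

$$D(a\|b)\le3\|\sqrt a-\sqrt b\|^2\quad\text{if }a(y)\le b(y)\text{ for all }y.\tag{4}$$

Indeed, write $a(y)=u^2$ and $b(y)=v^2$ with $u,v>0$. The inequalities $1-v/u\le\log(u/v)\le u/v-1$ place the summand between $(u-v)^2$ and $(u-v)^2(1+2u/v)$. The cases with a zero coordinate are immediate.

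Let $\hat p_s(y)=c_n[y,s]/c_n[s]$. If $c_n[s]=0$, we take $\hat p_s$ uniform and omit all terms multiplied by $c_n[s]$. For a correct model $f$, not necessarily in $G$, the maximized log-likelihood ratio against the truth is

$$\Lambda_n(f)=-\sum_{t=1}^n\log P(y_t|x_t)-H(f,z^n)=\sum_{s\in S(f)}c_n[s]\,D(\hat p_s\|p_s).\tag{5}$$

It is nonnegative, and it is finite a.s. because $P(y_t|x_t)>0$ a.s. In almost sure statements, constants and thresholds for $n$ may depend on the sample path.

**Theorem 1** *Under Assumption 1, let $f$ be a correct model. Then*

1. $\Lambda_n(f)=O(\log n)$ *a.s.; and*
2. *if every state of $f$ is frequent,* $\displaystyle\limsup_{n\to\infty}\frac{\Lambda_n(f)}{\log\log n}\le1$ *a.s.*

Proof of Theorem 1: Write $\Lambda_n=\Lambda_n(f)$, let $s_t$ be the state containing $x_t$, and fix $0<\epsilon<1$.

Step 1 (a fixed parameter). For an array $q=(q_s(y))$ of nonnegative numbers, put $|q_s|=\sum_yq_s(y)$ and

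$$R_n(q)=\prod_{t=1}^n\frac{q_{s_t}(y_t)}{p_{s_t}(y_t)}\,e^{1-|q_{s_t}|}.$$

The exponential factor spares us from normalizing $q$. Given $z^{t-1}$ and $x_t$, the $t$-th factor has mean at most $|q_{s_t}|e^{1-|q_{s_t}|}\le1$. Hence $R_n(q)$ is a nonnegative supermartingale with $R_0(q)=1$. Grouping the factors by state and class gives

$$\log R_n(q)=\Lambda_n-\sum_sc_n[s]\,D(\hat p_s\|q_s).\tag{6}$$

Step 2 (all grid points at once). For an integer $j\ge1$ and an array $m\in\mathbb Z^{S(f)\times Y}$, define

$$q^{j,m}_s(y)=\big(\sqrt{p_s(y)}+2^{-j}m_{s,y}\big)^2,\qquad w_{j,m}=j^{-1-\epsilon}\prod_{s,y}(1+|m_{s,y}|)^{-2}.$$

The weights are summable, so $M_n=\sum_{j,m}w_{j,m}R_n(q^{j,m})$ is a nonnegative supermartingale with $M_0<\infty$. Stopping it when it first exceeds $\lambda$ gives Ville's inequality $\Pr\{\sup_nM_n>\lambda\}\le M_0/\lambda$. Thus $C=\log\sup_nM_n$ is finite a.s. Each term of $M_n$ is at most $e^C$, so for all $n,j,m$ simultaneously,

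$$\log R_n(q^{j,m})\le C+(1+\epsilon)\log j+2\sum_{s,y}\log(1+|m_{s,y}|).\tag{7}$$

Step 3 (rounding). Given $n$, choose $j$ with $\sqrt n\le2^j<2\sqrt n$. For large $n$ we have $1\le j\le\log n$. Put

$$\Delta_{s,y}=\sqrt{\hat p_s(y)}-\sqrt{p_s(y)},\qquad m_{s,y}=\lceil2^j\Delta_{s,y}\rceil,\qquad q=q^{j,m}.$$

Then $0\le\sqrt{q_s(y)}-\sqrt{\hat p_s(y)}\le n^{-1/2}$. By Eq. (4), $D(\hat p_s\|q_s)\le3|Y|/n$, so the sum in Eq. (6) is at most $3|Y|$. Since $|m_{s,y}|\le1+2\sqrt n|\Delta_{s,y}|$, Eq. (7) yields

$$\Lambda_n\le C+3|Y|+(1+\epsilon)\log\log n+2\sum_{s,y}\log\big(2+2\sqrt n\,|\Delta_{s,y}|\big).\tag{8}$$

The first claim follows from $|\Delta_{s,y}|\le1$.

If all states are frequent, there is a.s. a $\delta>0$ with $c_n[s]\ge\delta n$ for all $s$ and all large $n$. Eqs. (3) and (5) then give $\delta n\Delta_{s,y}^2\le\Lambda_n$. The last term of Eq. (8) is therefore at most

$$2|S(f)||Y|\log\big(2+2\sqrt{\Lambda_n/\delta}\big)\le\epsilon\Lambda_n+C',$$

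where $C'$ does not depend on $n$. Hence $\limsup_n\Lambda_n/\log\log n\le(1+\epsilon)/(1-\epsilon)$ a.s. Let $\epsilon\to0$ along a sequence.

Q.E.D.

In coding terms, naming the precision $j$ costs about $\log\log n$. The dimension affects only the cost of naming $m$, which is of smaller order because the grid is centered at the truth.

## 3 Strong Consistency

**Theorem 2** *Under Assumptions 1–3, let $d(n)=2\xi\log\log n$ with $\xi>1$. Then, almost surely, $L(g^*,z^n)<L(g,z^n)$ for all $g\in G\setminus\{g^*\}$ and all large $n$.*

*More generally, this holds whenever $d(n)=o(n)$ and, for every correct $g\in G\setminus\{g^*\}$,*

$$\liminf_{n\to\infty}\frac{\{k(g)-k(g^*)\}\,d(n)}{2\log\log n}>1.\tag{9}$$

Proof of Theorem 2: Assumption 2 gives $k(g)-k(g^*)\ge1$ in Eq. (9), so the second statement implies the first. Since $G$ is finite, we may fix $g\ne g^*$. By Eq. (5), every correct model $f$ satisfies

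$$H(g^*,z^n)-H(f,z^n)=\Lambda_n(f)-\Lambda_n(g^*)\le\Lambda_n(f).\tag{10}$$

Case 1 ($g$ is correct). Taking $f=g$, we get

$$L(g,z^n)-L(g^*,z^n)\ge\frac{k(g)-k(g^*)}2d(n)-\Lambda_n(g).$$

By Assumption 3(a), Theorem 1, and Eq. (9), this is a.s. positive for large $n$.

Case 2 ($g$ is incorrect). Let $f$ be the common refinement of $g$ and $g^*$. It is correct, so $\Lambda_n(f)=O(\log n)$ a.s. Because $f$ refines $g$, Eq. (2) gives

$$H(g,z^n)-H(f,z^n)=\sum_{s\in S(g)}\ \sum_{r\in S(f),\,r\subset s}c_n[r]\,D(\hat p_r\|\hat p_s).\tag{11}$$

Assumption 3(b) provides frequent states $r,r'$ of $f$ that lie in one state $s$ of $g$ and have $p_r\ne p_{r'}$. Take $\delta>0$ with $c_n[r],c_n[r']\ge\delta n$ for large $n$. By Eqs. (3) and (5), $\Lambda_n(f)=o(n)$ forces $\hat p_r\to p_r$ and $\hat p_{r'}\to p_{r'}$.

Keep only the terms for $r$ and $r'$ in Eq. (11). By Eq. (3), their sum is at least

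$$\delta n\Big(\|\sqrt{\hat p_r}-\sqrt{\hat p_s}\|^2+\|\sqrt{\hat p_{r'}}-\sqrt{\hat p_s}\|^2\Big)\ge\frac{\delta n}2\|\sqrt{\hat p_r}-\sqrt{\hat p_{r'}}\|^2.$$

Together with Eq. (10) and $d(n)=o(n)$, this gives

$$L(g,z^n)-L(g^*,z^n)\ge\frac{\delta n}2\|\sqrt{p_r}-\sqrt{p_{r'}}\|^2-o(n)\to\infty\quad a.s.$$

Q.E.D.

Assumption 3(b) is used only in Case 2. One may instead grant, as in [11, Eqs. (6), (7), (34)], that $\{H(g,z^n)-H(g^*,z^n)\}/n$ tends a.s. to a positive limit for each separated model. Case 2 then follows at once from $d(n)=o(n)$, so the theorem holds in that formulation too.

The next example shows that infinitely many visits to each state are not enough.

**Example 1** *Let $X=Y=\{0,1\}$, $P(1|0)=1/3$, and $P(1|1)=2/3$. Let $G$ consist of the one-state model $g$ and the true two-state model $g^*$. Take deterministic attributes for which the number $b_n$ of ones up to time $n$ satisfies $b_n\to\infty$ and $b_n=o(\log\log n)$.*

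Here $\hat p_{\{0\}}\to(2/3,1/3)$ a.s. Evaluating the likelihood of $g$ at $\hat p_{\{0\}}$ gives

$$H(g,z^n)-H(g^*,z^n)\le b_nD(\hat p_{\{1\}}\|\hat p_{\{0\}})=O(b_n)\quad a.s.$$

Hence $d(n)=2\xi\log\log n$ selects the incorrect model for all large $n$.

## 4 The Smallest Penalty

We finally show that the constant in Eq. (9) is sharp.

**Theorem 3** *Under Assumption 1, let $g$ refine the correct model $g^*$, and let $c_n[s]/n$ converge a.s. to a positive constant for each $s\in S(g)$. Suppose that $g$ splits a state $s^*$ of $g^*$ for which $p_{s^*}$ is not a point mass. Then*

$$\limsup_{n\to\infty}\frac{H(g^*,z^n)-H(g,z^n)}{\log\log n}=1\quad a.s.\tag{12}$$

*Consequently, if the ratio in Eq. (9) has upper limit less than one, then a.s. $L(g,z^n)<L(g^*,z^n)$ infinitely often.*

Proof of Theorem 3: The upper bound follows from Eq. (10) and Theorem 1. For the lower bound we use the martingale LIL in the following form.

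**Lemma 1 (Stout [10])** *Let $W_n$ be a martingale with $W_0=0$ and uniformly bounded increments. Let $B_n$ be the sum of the conditional variances of its first $n$ increments. If $B_n\to\infty$ a.s., then $\limsup_nW_n/\sqrt{2B_n\log\log B_n}=1$ a.s.*

Choose a state $s\subset s^*$ of $g$ and a class $y$ with $v=p_{s^*}(y)\in(0,1)$. Put

$$N=c_n[s^*],\qquad u=\lim_n c_n[s]/N\in(0,1),\qquad\sigma^2=u(1-u)v(1-v).$$

Let $U_t=I[x_t\in s]$ and $V_t=I[y_t=y]$, where $I$ is the indicator. Denote by $\hat u,\hat v,\hat\gamma$ their empirical means and covariance over the $N$ examples in $s^*$. Theorem 1 and Eq. (3) show that $\hat p_s$ and $\hat p_{s^*}$ tend to $p_{s^*}$. Thus $(\hat u,\hat v,\hat\gamma)\to(u,v,0)$ a.s.

Apply Eq. (11) to the refinement $g$ of $g^*$. The terms belonging to $s^*$ sum to $N$ times the empirical mutual information between state and class within $s^*$. By the log-sum inequality, replacing state and class by $U_t$ and $V_t$ cannot increase this information.

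Each cell of the resulting $2\times2$ table differs from the product of its marginals by $\pm\hat\gamma$. Since $a\log(a/b)-a+b=(1+o(1))(a-b)^2/(2b)$ as $a/b\to1$, we obtain

$$H(g^*,z^n)-H(g,z^n)\ge(1+o(1))\frac{N\hat\gamma^2}{2\sigma^2}.\tag{13}$$

Next write

$$N\hat\gamma=W_n-N(\hat u-u)(\hat v-v),\qquad W_n=\sum_{t\le n,\ x_t\in s^*}(U_t-u)(V_t-v).$$

Theorem 1 for $g^*$ and Eq. (3) give $N(\hat v-v)=O(\sqrt{n\log\log n})$. Hence $N\hat\gamma=W_n+o(\sqrt{n\log\log n})$ a.s.

For the filtration generated by $(z^n,x_{n+1})$, the sequence $W_n$ is a martingale with increments bounded by one, and

$$B_n=v(1-v)\sum_{t\le n,\ x_t\in s^*}(U_t-u)^2=(1+o(1))\sigma^2N.$$

As $N/n$ has a positive limit, Lemma 1 gives $\limsup_nN\hat\gamma^2/(2\sigma^2\log\log n)\ge1$ a.s. With Eq. (13), this proves Eq. (12). The last assertion follows from Eq. (1).

Q.E.D.

If $G$ contains such a refinement, no $d(n)=o(\log\log n)$ is strongly consistent. If moreover $|Y|=2$ and the refinement adds a single state, then $d(n)=2\xi\log\log n$ fails for every $\xi<1$. We make no claim about the boundary value $\xi=1$ in that case.

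Eq. (12) also corrects [11, Eq. (42)], where the upper limit grows with $k(g)-k(g^*)$. That value comes from adding the upper limits of separate coordinates, which yields only an upper bound.
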